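\documentclass[12pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\bar}{\overline}
\newcommand{\td}{\widetilde}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The free energy of rank-one estimation to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

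\begin{abstract}
The free energy of rank-one matrix or tensor estimation converges to the solution of a Hamilton-Jacobi equation. We show that, wherever this solution is $C^{1,1}$, it is the first term of a complete expansion in powers of $1/N$, which determines the averaged free energy up to an error $\exp(-N^c)$. In the informative phase, we also expand the law of the free energy to all orders in total variation. The results hold for every bounded prior and every tensor order. For each value of the external field, they leave out at most countably many signal-to-noise ratios.
\end{abstract}

\maketitle

\section{Motivation}

This paper aims to describe the free energy of rank-one estimation in dimension $N$ with an error that is smaller than every power of $1/N$. Mourrat~\cite{M} proved that this free energy converges to the solution of a Hamilton-Jacobi equation, and interpreted the convergence as a vanishing viscosity limit. For a true viscous equation, one expects an expansion to all orders in the viscosity, away from the singularities of the limit. We will see that the disordered model has such an expansion too.

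\smallskip

The Curie-Weiss model, which is also the guiding example of \cite{M}, shows what to hope for. Its free energy solves $\partial_t \mathsf F_N - (\partial_h \mathsf F_N)^2 = N^{-1}\partial_h^2 \mathsf F_N$. The function $\exp(N\mathsf F_N)$ thus solves a heat equation, and
\begin{equation*}
\exp\big(N \mathsf F_N(t,h)\big) = \sqrt{\frac{N}{4\pi t}} \int_\R \exp\Big( N \log\cosh \gamma - \frac{N(\gamma-h)^2}{4t}\Big)\, \d\gamma .
\end{equation*}
If the exponent has a unique maximizer, and if this maximizer is nondegenerate, then Laplace's method expands $\mathsf F_N$ to all orders in $1/N$.

\smallskip

With disorder, the finite-volume equation contains the variance of an overlap, and no longer closes. The integer moments of the partition function are still Curie-Weiss partition functions, with one magnetization for each of the $\binom n2$ pairs among $n$ replicas. The replica method would expand them by Laplace's method, and then differentiate the coefficients at $n=1$. This is not a proof. It is also unclear beforehand whether the outcome should be trusted outside of a high-temperature regime.

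\smallskip

Our argument has two parts. We first show, by comparing estimators, that differentiability of the limit free energy forces the overlap to concentrate at an exponential rate, possibly up to a sign. This part uses no convexity of the interaction, so tensors of odd order are covered. We then derive cavity equations for the joint moments of the overlaps, in which $n$ is a real parameter. These equations can be solved order by order if a certain element of a three-dimensional algebra is invertible. Near $n=1$, the nondegeneracy of the maximizer ensures this.

\section{Rank-one tensors, main results}

We fix an integer $p \ge 2$ and a probability measure $P$ on $\R$ with bounded support, which is not a Dirac mass. After a rescaling, the support lies in $[-1,1]$. Let $\bar x$ have law $P_N := P^{\otimes N}$, and let $G = (W,z) \in \R^{N^p}\times \R^N$ be an independent standard Gaussian vector. For $t,h \ge 0$, we set
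\begin{equation*}
u(x) := \big( \sqrt t\, N^{-\frac{p-1}{2}} x^{\otimes p},\ \sqrt h\, x\big),
\end{equation*}
and we observe $Y := u(\bar x) + G$. The energy, the partition function and the free energy are
\begin{equation*}
H_N(x) := u(x)\cdot Y - \tfrac12 |u(x)|^2, \qquad Z_N := \int \e^{H_N}\, \d P_N, \qquad F_N(t,h) := \frac1N \log Z_N,
\end{equation*}
and $\bar F_N := \E F_N$. These are the definitions of \cite{M}; the matrix case is $p=2$. We have
\begin{equation*}
u(x)\cdot u(x') = N\zeta(x\cdot x'/N), \qquad \text{where } \zeta(r) := t r^p + h r .
\end{equation*}
We write $\la\cdot\ra$ for the Gibbs measure, $x^2,x^3,\ldots$ for independent samples from it, and we set $x^1 := \bar x$ and $R_{ab} := x^a\cdot x^b/N$. The Gibbs measure is the posterior law of $\bar x$, so $x^1,x^2,\ldots$ are i.i.d.\ given $Y$. This is the Nishimori identity. To treat all the cumulants of $F_N$ at once, we introduce
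\begin{equation*}
\Phi_N(t,h,\theta) := \frac{1}{N\theta}\log \E\, \e^{\theta N F_N(t,h)}, \qquad \Phi_N(t,h,0) := \bar F_N(t,h).
\end{equation*}

The expansions are expressed through the scalar observation $y = \gamma \bar x_1 + \sqrt\gamma z_1$. Let $\ell_\gamma(y) := \int \exp(xy - \gamma x^2/2)\,\d P(x)$, and let $\mathsf m$ and $\mathsf v$ be the mean and the variance of $\bar x_1$ given $y$. We write $\E_{\gamma,\theta}$ for the expectation tilted by $\ell_\gamma(y)^\theta/\E \ell_\gamma(y)^\theta$, and set
\begin{gather*}
\psi_\theta(\gamma) := \Phi_1(0,\gamma,\theta) = \Phi_N(0,\gamma,\theta), \qquad Q_\theta(\gamma) := \E_{\gamma,\theta}[\mathsf m^2], \\
\alpha_0 := \E_{\gamma,\theta}[\mathsf v^2], \qquad \alpha_1 := \E_{\gamma,\theta}[\mathsf v \mathsf m^2], \qquad \alpha_2 := \E_{\gamma,\theta}[\mathsf m^4] - Q_\theta(\gamma)^2 .
\end{gather*}
With $\psi := \psi_0$, we have $2\psi' = Q_0$, and $Q_0'$ is the value of $\alpha_0$ at $\theta=0$; see Appendix~\ref{s.limit}.

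\smallskip

Theorems~2.1 and~5.1 of \cite{M} state that $\E \sup_{[0,M]^2}(F_N-f)^2 \to 0$ for every $M$, where $f$ is the viscosity solution of $\partial_t f = 2^{p-1}(\partial_h f)^p$ started from $\psi$. By \cite[Theorem~1.1]{CMX}, the limit is also given by the Hopf formula
\begin{equation}
\label{e.hopf}
\lim_{N\to\infty}\bar F_N(t,h) = f(t,h) = \max_{Q_0(0)\le r\le 1}\Big( \tfrac12 \zeta(r) - \psi^*(r)\Big),
\end{equation}
where $\psi^*(r) := \sup_{\gamma\ge0}(\gamma r/2 - \psi(\gamma))$. We take \eqref{e.hopf} as an input. For other derivations of the limit, see \cite{Bar,LM,Les,BM}, and for growing ranks, see \cite{Ree,BKR}. Rates of convergence that are fractional powers of $1/N$ appear in \cite{M2,CX,Ree}.

\smallskip

We call $(t,h)\in[0,\infty)^2$ \emph{regular} if \eqref{e.hopf} has a unique maximizer $q$, and if
\begin{equation}
\label{e.regular}
\beta\, Q_0'(\gamma) < 1, \qquad \text{where } \gamma := \zeta'(q), \quad \beta := \zeta''(q).
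\end{equation}

\begin{proposition}[Regular points]
\label{p.regular}
A point is regular if and only if $f$ is $C^{1,1}$ in one of its neighborhoods in $[0,\infty)^2$. For each $h\ge0$, the point $(t,h)$ is regular for all but countably many $t$.
\end{proposition}

We call $(t,h)$ a \emph{mirror point} if $p$ is even, $P$ is symmetric, $h=0$ and $q>0$. At such a point, the posterior splits into two opposite halves. Given a regular point $(t_0,h_0)$, we set $\iota := 1$ if it is a mirror point, and $\iota:=0$ otherwise. If $\iota=0$, a \emph{box} around it is a compact rectangle that is a neighborhood of the point in $[0,\infty)^2$. If $\iota=1$, a box is a compact segment that is a neighborhood of the point in the axis $\{h=0\}$. For $(t,h,\theta)$ close to $(t_0,h_0,0)$, the equation
\begin{equation}
\label{e.fixed}
q = Q_\theta(\zeta'(q))
\end{equation}
has a unique solution $q\ge0$ close to the maximizer $q_0$ at $(t_0,h_0)$. We define $\gamma$, $\beta$ and the $\alpha_j$ from this solution.

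\begin{theorem}[Expansion to all orders]
\label{t.main}
Let $(t_0,h_0)$ be regular. There exist a box $V$ around it, constants $\theta_0>0$ and $C<\infty$, and smooth functions $f_0,f_1,\ldots$ on $V\times[-\theta_0,\theta_0]$ such that, on this set and for all $N,K\ge1$,
\begin{equation}
\label{e.main}
\Big| \Phi_N - \sum_{k=0}^K \frac{f_k}{N^k}\Big| \le \frac{(CK)^{CK}}{N^{K+1}} .
\end{equation}
For fixed $K$, every partial derivative of this difference along $V\times[-\theta_0,\theta_0]$ is also $O(N^{-K-1})$, uniformly. We have
\begin{equation}
\label{e.f0}
f_0 = \psi_\theta(\gamma) - \frac{1+\theta}{2}(p-1)\,t q^p .
\end{equation}
At $\theta=0$, we have $f_0=f$ and
\begin{equation}
\label{e.f1}
f_1 = \iota\log2 + \frac14\log(1-\beta\alpha_0) - \frac12\log(1-\beta\alpha_0+\beta\alpha_1) + \frac{\beta(4\alpha_1+\alpha_2)}{4(1-\beta\alpha_0)} .
\end{equation}
\end{theorem}

Each $f_k$ is computed from the scalar problem by a finite recursion and one integration, see \eqref{e.cj} and \eqref{e.fk}. With $K=\lceil N^c\rceil$ and $c>0$ small, the error in \eqref{e.main} is at most $\exp(-N^c)$ for large $N$. The derivatives in $t$ and $h$ give complete expansions of the minimal mean-square errors, and the derivatives in $\theta$ give those of the cumulants of $F_N$.

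\begin{theorem}[Law of the free energy]
\label{t.law}
In the setting of Theorem~\ref{t.main}, there exists $C<\infty$ such that
\begin{equation}
\label{e.sup}
\E\Big[\sup_V\, (F_N-f)^2\Big] \le \frac CN .
\end{equation}
Let $(t,h)$ be a regular point with $\gamma>0$, and let $S_N := \sqrt N(F_N-f)(t,h)$. Then
\begin{equation*}
\lim_{N\to\infty}\E S_N^2 = \tau^2 := \Var(\log\ell_\gamma(y)) - (p-1)tq^p > 0 .
\end{equation*}
Moreover, there exist polynomials $\pi_1,\pi_2,\ldots$ such that, for every $J\ge1$ and uniformly over Borel sets $A\subseteq\R$,
\begin{equation}
\label{e.edgeworth}
\P[S_N\in A] = \int_A \Big(1+\sum_{j=1}^{J-1}\frac{\pi_j(s)}{N^{j/2}}\Big)\frac{\e^{-s^2/(2\tau^2)}}{\sqrt{2\pi}\,\tau}\,\d s + O(N^{-J/2}).
\end{equation}
\end{theorem}

The rate in \eqref{e.sup} is thus optimal when $\gamma>0$. We give no asymptotics at the non-regular points, which are the phase transitions. Theorem~\ref{t.main} cannot hold around them: by Proposition~\ref{p.regular}, the second derivatives of $\bar F_N$ do not remain bounded in any of their neighborhoods.

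\smallskip

The closest earlier result is due to El Alaoui, Krzakala and Jordan \cite{EKJ}. For $p=2$ and $h=0$, under conditions on the prior, they determine $\bar F_N$ up to an error $O(N^{-3/2})$. For $\iota=0$, formula \eqref{e.f1} is their correction term, up to the contribution of the diagonal observations. They also prove that $NF_N$ has Gaussian fluctuations of order one below the reconstruction threshold; see \cite{CHL} for recent developments, and \cite{BL} for a spherical model. We follow \cite{EKJ} in feeding a rough concentration estimate into the cavity method of Talagrand \cite{Tal}. For the Sherrington-Kirkpatrick model at high temperature, central limit theorems and expansions of overlap moments can be found in \cite{GT,Tal,BMRT}. To our knowledge, the terms $f_k$ with $k\ge2$, the stretched exponential accuracy and the expansion \eqref{e.edgeworth} are new in the informative phase, already for $p=2$.

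\smallskip

The starting point of the proofs is the next proposition. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $C\e^{-cN}$ under $\E\la\cdot\ra$, for some constants $c>0$ and $C<\infty$. We write $A\approx B$ if, for every $\ep>0$, we have $|A-B|\le\ep$ w.o.p.

\begin{proposition}[Exponential concentration of the overlap]
\label{p.conc}
Assume that \eqref{e.hopf} has a unique maximizer $q$. If $(t,h)$ is not a mirror point, then $R_{12}\approx q$. If it is a mirror point, then $|R_{12}|\approx q$, and $R_{12}R_{13}R_{23}>0$ w.o.p.
\end{proposition}

A link between differentiability and overlap concentration, without rate, is established in \cite{CI}. Our proof uses a pointwise relation between information and estimation in the spirit of \cite{VW}. Reeves \cite{Ree} used such relations to bound the variance of the overlap.

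\smallskip

Section~\ref{s.conc} proves Proposition~\ref{p.conc}. In Section~\ref{s.loc}, we make this estimate stable under changes of the parameters, and we select one half of the posterior at mirror points. Section~\ref{s.cavity} solves the cavity equations, and Section~\ref{s.proofs} deduces the two theorems. The appendices contain the proof of a Gaussian interpolation formula, and the facts that we need about \eqref{e.hopf}, including Proposition~\ref{p.regular}.

\section{Exponential concentration of the overlap}
\label{s.conc}

Given $\bar x$, the free energy is a $\sqrt{\zeta(1)/N}$-Lipschitz function of $G$. Changing one coordinate of $\bar x$ changes it by at most $C/N$. Gaussian concentration, the bounded differences inequality and \eqref{e.hopf} thus give
\begin{equation}
\label{e.Fconc}
F_N(t,h)\approx f(t,h) \qquad \text{for all } t,h\ge0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p.conc}]
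At $(0,0)$, we have $q=Q_0(0)=(\E\bar x_1)^2$, and Hoeffding's inequality gives the result. We assume that $(t,h)\neq(0,0)$, and argue in four steps.

\smallskip

\emph{Step 1.} We find the best performance that an estimator of $u(\bar x)$ can reach w.o.p. Let $Y_s := s\,u(\bar x)+B_s$, where $B$ is a Brownian motion independent of $\bar x$ with $B_1=G$, and let
\begin{equation*}
Z(s) := \int \exp\Big(u(x)\cdot Y_s - \frac s2|u(x)|^2\Big)\,\d P_N(x).
\end{equation*}
This variable has the law of $Z_N$ at $(st,sh)$. Let $\mathcal Y$ be the $\sigma$-field generated by $(Y_s)_{s\le1}$, and let $\mathcal Y'$ be generated by $\mathcal Y$ and $x^2,x^3,\ldots$ The variables $x^1,x^2,\ldots$ are i.i.d.\ given $\mathcal Y$.

Since the maximizer is unique, $s\mapsto f(st,sh)$ has derivative $\zeta(q)/2$ at $s=1$. Fix $\ep\in(0,1)$. By \eqref{e.Fconc}, there exists $\delta>0$ such that, w.o.p.\ and for both signs,
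\begin{equation}
\label{e.slopes}
\Big|\frac{\log Z(1\pm\delta)-\log Z(1)}{\pm\delta N} - \frac{\zeta(q)}2\Big|\le\ep .
\end{equation}
We score a vector $v$ by the concave function $\mathcal G(v) := N^{-1}(v\cdot u(\bar x)-\frac12|v|^2)$.

Let $v$ be $\mathcal Y'$-measurable, with $|v|^2\le CN$. Given $\mathcal Y'$, the increment $\Delta := Y_{1+\delta}-Y_1$ has density $Z(1+\delta)/Z(1)$ with respect to the law of $B_\delta$. The function $L := \exp(v\cdot\Delta-\delta|v|^2/2)$ is another probability density for this law, so $\E[LZ(1)/Z(1+\delta)]=1$. Moreover,
\begin{equation*}
\log L = \delta N\mathcal G(v)+v\cdot(B_{1+\delta}-B_1),
\end{equation*}
and the last term is conditionally Gaussian with variance at most $C\delta N$. Markov's inequality and \eqref{e.slopes} give
\begin{equation}
\label{e.converse}
\mathcal G(v)\le\zeta(q)/2+3\ep \qquad \text{w.o.p.}
\end{equation}
For the opposite bound, let $v_s := \E[u(\bar x)\mid Y_s]$. By It\^o's formula,
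\begin{equation*}
\log Z(1)-\log Z(1-\delta) = N\int_{1-\delta}^1\mathcal G(v_s)\,\d s+\int_{1-\delta}^1 v_s\cdot\d B_s .
\end{equation*}
The stochastic integral has quadratic variation at most $\delta N\zeta(1)$, so it is at most $\ep\delta N$ w.o.p. By concavity, the $\mathcal Y$-measurable vector $v^* := \delta^{-1}\int_{1-\delta}^1v_s\,\d s$ satisfies
\begin{equation}
\label{e.achieve}
\mathcal G(v^*)\ge\zeta(q)/2-2\ep \qquad \text{w.o.p.}
\end{equation}

\emph{Step 2.} We deduce an orthogonality relation. Let $v$ be as above. We apply \eqref{e.converse} to $v^*\pm\sqrt\ep\,v$ and subtract \eqref{e.achieve}, to get
\begin{equation}
\label{e.orth}
N^{-1}\big|v\cdot(u(x^1)-v^*)\big|\le C\sqrt\ep \qquad \text{w.o.p.}
\end{equation}
Take $v=v^*$. Using \eqref{e.converse} and \eqref{e.achieve} again, we see that $N^{-1}v^*\cdot u(x^1)$ is w.o.p.\ within $C\sqrt\ep$ of $\zeta(q)$. By exchangeability, so is $N^{-1}v^*\cdot u(x^2)$. We now take $v=u(x^2)$ in \eqref{e.orth}. Since $\ep$ is arbitrary,
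\begin{equation}
\label{e.zeta}
\zeta(R_{12})\approx\zeta(q).
\end{equation}
If $v$ is a function of $(x^3,x^4)$, then we may exchange $x^1$ and $x^2$ in \eqref{e.orth}, and thus
\begin{equation}
\label{e.same}
N^{-1}v\cdot u(x^1)\approx N^{-1}v\cdot u(x^2).
\end{equation}

\emph{Step 3.} We turn to the sign of the overlap. If $h>0$, then \eqref{e.same} with $v=(0,x^3)$ gives $R_{13}\approx R_{23}$. Hence $R_{ab}\approx R_{12}$ for all $a\ne b$. Expanding $|x^1+\cdots+x^k|^2\ge0$, we get that $R_{12}\ge-2/(k-1)$ w.o.p., for each $k\ge2$. As $\zeta$ is strictly increasing on $[0,1]$, \eqref{e.zeta} yields $R_{12}\approx q$. If $h=0$, and if $p$ is odd or $q=0$, then \eqref{e.zeta} is already enough.

In the remaining case, $h=0$, $p$ is even and $q>0$, so that $|R_{12}|\approx q$. We use \eqref{e.same} with $v=(N^{-(p-1)/2}\,x^3\otimes(x^4)^{\otimes(p-1)},0)$, and obtain that $R_{13}R_{14}^{p-1}\approx R_{23}R_{24}^{p-1}$. Therefore $R_{13}R_{14}R_{23}R_{24}>0$ w.o.p. Define the sign of a triangle of replicas as that of the product of its three overlaps. Two triangles with a common edge have the same sign w.o.p., and hence so do all triangles among $k$ replicas. Suppose that this sign is negative, and that all the overlaps exceed $q/2$ in absolute value. With $s_1:=1$ and $s_a:=-\operatorname{sign}R_{1a}$, we then have
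\begin{equation*}
0\le N^{-1}|s_1x^1+\cdots+s_kx^k|^2\le k-k(k-1)q/2 .
\end{equation*}
This is impossible for $k>1+2/q$. The statement at mirror points follows.

\smallskip

\emph{Step 4.} We stay in the last case, assume that $P$ is not symmetric, and rule out the value $-q$. As in \cite{EKJ}, we bound a constrained free energy. Let $Z^\ep$ be the contribution to $Z_N$ of the set $\{|x\cdot\bar x/N+q|\le\ep\}$. Recall that $\gamma=ptq^{p-1}$. On this set,
\begin{equation*}
u(x)\cdot u(\bar x)\le-\gamma\,x\cdot\bar x-N(p-1)tq^p+CN\ep .
\end{equation*}
Kahane's inequality \cite{Kah} states that, for a finite measure $\rho$ and a continuous centered Gaussian field $\xi$, the quantity $\E\log\int\exp(\xi-\frac12\E\xi^2)\,\d\rho$ can only decrease if the covariance of $\xi$ increases pointwise. As $p$ is even, we have $tr^p+(p-1)tq^p\ge\gamma r$ for all $r\in\R$. Given $\bar x$, we may thus compare the field $-\sqrt\gamma\,z\cdot x$ with the sum of $u(x)\cdot G$ and of an independent Gaussian variable of variance $N(p-1)tq^p$. Dropping the constraint afterwards, we find that
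\begin{equation*}
\E[\log Z^\ep\mid\bar x]\le\sum_{i=1}^N\E[\log\ell_\gamma(-\gamma\bar x_i-\sqrt\gamma z_i)\mid\bar x]-\frac N2(p-1)tq^p+CN\ep .
\end{equation*}
The summands are bounded and i.i.d. Since $\ell_\gamma$ is the density of $y$ with respect to the law of $\sqrt\gamma z_1$, their mean is $\psi(\gamma)-\kappa$, where $\kappa$ is the relative entropy of the law of $y$ with respect to that of $-y$. We have $\kappa>0$, because $P$ is not symmetric. By \eqref{e.value}, we also have $f=\psi(\gamma)-(p-1)tq^p/2$. For small $\ep$, Gaussian concentration, Hoeffding's inequality and \eqref{e.Fconc} therefore yield that $Z^\ep/Z_N\le\e^{-\kappa N/2}$ w.o.p.
\end{proof}

\section{Interpolation and localization}
\label{s.loc}

From now on, $|\theta|\le3$ and $n:=1+\theta$. By a \emph{pair}, we mean a set of two positive integers. For an array $\varphi$ indexed by pairs, we set
\begin{equation}
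\label{e.Sigma}
\Sigma_m\varphi := \sum_{a<b\le m}\varphi_{ab}+(n-m)\sum_{a\le m}\varphi_{a,m+1}+\binom{n-m}2\varphi_{m+1,m+2}.
\end{equation}
This stands for a sum over all the pairs among $n$ replicas.

We need a slightly more general model, in which $u$ is any continuous map from $[-1,1]^N$ to a Euclidean space, and the integrand carries a continuous weight $w(\bar x,x)>0$. We write $\td Z := \int w(\bar x,x)\,\e^{H_N(x)}\,\d P_N(x)$, and $\la\cdot\ra_w$ for the associated Gibbs measure on $x^2,x^3,\ldots$ Keeping $x^1=\bar x$, we define
\begin{equation*}
\cE(g) := \E\big[\td Z^\theta\la g\ra_w\big].
\end{equation*}
The measure $\cE$ depends on $u$ only through the kernel $u(x)\cdot u(x')$. It is invariant under the permutations of replicas that fix $x^1$.

\begin{lemma}[Interpolation]
\label{l.interp}
Let $\mathsf C_0$ and $\mathsf C_1$ be two such kernels, let $\cE_s$ be associated with $(1-s)\mathsf C_0+s\mathsf C_1$, and let $D_{ab} := (\mathsf C_1-\mathsf C_0)(x^a,x^b)$. For every bounded function $g$ of $x^1,\ldots,x^m$ and $s\in[0,1]$,
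\begin{equation*}
\partial_s\cE_s(g)=\cE_s(g\,\Sigma_mD).
\end{equation*}
\end{lemma}

The proof is recalled in Appendix~\ref{s.interp}. The lemma implies that
\begin{equation}
\label{e.gronwall}
\cE_s(g)\le\exp(Cm^2\|D\|_\infty)\,\cE_{s'}(g) \qquad (g\ge0,\ s,s'\in[0,1]),
\end{equation}
and that
\begin{equation}
\label{e.dlog}
\partial_s\Big(\frac1\theta\log\cE_s(1)\Big)=\frac{1}{\cE_s(1)}\,\cE_s\Big(D_{12}+\frac{\theta-1}2D_{23}\Big).
\end{equation}
Expressions containing $1/\theta$ are always extended to $\theta=0$ by continuity. Interpolating from $t=h=0$ gives, locally uniformly in $(t,h)$,
\begin{equation}
\label{e.crude}
|\log\E Z_N^\theta|\le C|\theta|N .
\end{equation}

We return to the original map $u$, and fix a regular point $(t_0,h_0)$, with associated values $q_0$ and $\gamma_0$. Its backward characteristic is the segment
\begin{equation*}
\mathcal C := \{(s,\gamma_0-psq_0^{p-1}) : 0\le s\le t_0\}.
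\end{equation*}
Every point of $\mathcal C$ is regular, with the same maximizer $q_0$; see Appendix~\ref{s.limit}. Only the endpoint $(t_0,h_0)$ can be a mirror point. With $r_-:=\max(-r,0)$, we choose
\begin{equation*}
w(\bar x,x) := \exp\big(-\iota\,(x\cdot\bar x)_-\big),
\end{equation*}
and we set $\nu := \cE/\cE(1)$ and $\td\Phi_N := (N\theta)^{-1}\log\cE(1)$. When $\iota=0$, there is no weight, and $\td\Phi_N=\Phi_N$.

\begin{lemma}[Localization]
\label{l.loc}
For every $\ep>0$, there exist $c>0$ and $C<\infty$ such that, for $(t,h,\theta)$ in a neighborhood of $\mathcal C\times\{0\}$ and every pair $e$,
\begin{equation}
\label{e.apriori}
\nu(|R_e-q_0|>\ep)\le C\e^{-cN}.
\end{equation}
If $\iota=1$, then uniformly for $(t,\gamma,\theta)$ close to $(t_0,\gamma_0,0)$,
\begin{align}
\label{e.start}
\td\Phi_N(0,\gamma,\theta)&=\psi_\theta(\gamma)+O(\e^{-cN}),\\
\label{e.end}
\Phi_N(t,0,\theta)&=\td\Phi_N(t,0,\theta)+N^{-1}\log2+O(\e^{-cN}).
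\end{align}
\end{lemma}

\begin{proof}
It suffices to consider the pairs $12$ and $23$. Take first $(t,h)\in\mathcal C$ and $\theta=0$. If $\iota=0$, then \eqref{e.apriori} is Proposition~\ref{p.conc}. If $\iota=1$, then $\la w\ra\ge1/2$ w.o.p.: this follows from symmetry at the mirror point, and from Proposition~\ref{p.conc} elsewhere. On this event, the law of $(x^2,x^3)$ under $\la\cdot\ra_w$ has density at most $4w(x^1,x^2)w(x^1,x^3)$ with respect to $\la\cdot\ra$. By Proposition~\ref{p.conc}, w.o.p., either this density is at most $4\e^{-Nq_0/2}$, or $R_{12}$, $R_{13}$ and $R_{23}$ are all within $\ep$ of $q_0$. So \eqref{e.apriori} holds at $(t,h,0)$.

By \eqref{e.gronwall}, moving $(t,h)$ by $\delta$ costs a factor $\e^{C\delta N}$. By the Cauchy-Schwarz inequality, \eqref{e.crude} and the bounds $\e^{-N}Z_N\le\td Z\le Z_N$, turning on $\theta$ costs a square root and a factor $\e^{C|\theta|N}$. The estimate thus holds in a neighborhood of $(t,h,0)$, and we conclude by the compactness of $\mathcal C$.

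For the other two statements, we use that if $0\le\xi\le b$, then under any probability measure, the mean of $\e^{-\theta\xi}$ differs from $1$ by at most $|\theta|\e^{|\theta|b}$ times the mean of $\xi$. For \eqref{e.start}, we write $\td Z=Z_N\e^{-\xi}$, where $0\le\xi\le N\la(R_{12})_-\ra\le N$ by Jensen's inequality. We then apply \eqref{e.apriori} to the unweighted model with base point $(0,\gamma_0)$, and take $\theta$ small. For \eqref{e.end}, the symmetry $x\mapsto-x$ gives
\begin{equation}
\label{e.sym}
\la w\ra=\tfrac12\big(1+\la\e^{-N|R_{12}|}\ra\big), \qquad \la g(|R_{12}|)\ra\le2\la g(|R_{12}|)\ra_w\quad(g\ge0).
\end{equation}
Hence $Z_N=2\td Z\e^{-\xi}$ with $0\le\xi\le\log2$, and $\nu(\xi)\le2\nu(\e^{-N|R_{12}|})\le C\e^{-cN}$.
\end{proof}

\section{Cavity equations to all orders}
\label{s.cavity}

We consider parameters $(t,h,\theta,q)$ that satisfy \eqref{e.fixed} and lie in a small neighborhood of $\mathcal C\times\{0\}\times\{q_0\}$. As before, $\gamma=\zeta'(q)$ and $\beta=\zeta''(q)$. Let $\sigma_{ab}:=x_N^ax_N^b$. We denote by $\mu$ the law of this array when $x_N^1,x_N^2,\ldots$ are independent samples from the scalar posterior, averaged with $\E_{\gamma,\theta}$. This law is invariant under all permutations of the replicas. By \eqref{e.fixed} and the definition of the $\alpha_j$,
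\begin{equation}
\label{e.A}
\mu(\sigma_e)=q, \qquad A_{ee'} := \mu\big((\sigma_e-q)\sigma_{e'}\big)=\alpha_0\mathbf 1_{\{e=e'\}}+\alpha_1|e\cap e'|+\alpha_2 .
\end{equation}
The numbers
\begin{equation*}
\lambda_0 := \alpha_0, \qquad \lambda_1 := \alpha_0+(n-2)\alpha_1, \qquad \lambda_2 := \alpha_0+2(n-1)\alpha_1+\tbinom n2\alpha_2
\end{equation*}
play the role of the three eigenvalues in the analysis of de Almeida and Thouless~\cite{AT}. At $\theta=0$, we have $\lambda_1\le\lambda_0=\lambda_2=Q_0'(\gamma)$. By \eqref{e.regular}, we may therefore assume that the three numbers $1-\beta\lambda_j$ are bounded below by a positive constant. For each pair $e$, we set
\begin{equation*}
\Xi_e := N\big(R_e^p-q^p-pq^{p-1}(R_e-q)\big).
\end{equation*}

\begin{proposition}[Expansion of overlap moments]
\label{p.cavity}
If the neighborhood is sufficiently small, then for every pair $e$ and all $k,K,N\ge1$,
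\begin{gather}
\label{e.moments}
\nu\big(|\sqrt N(R_e-q)|^k\big)\le(Ck)^{k/2},\\
\label{e.Xi}
\Big|\nu(\Xi_e)-\sum_{j=0}^{K-1}\frac{a_{e,j}}{N^j}\Big|\le\frac{(CK)^{CK}}{N^K}.
\end{gather}
Each $a_{e,j}$ is a polynomial in $t$, $\theta$, $q$, the moments of $\mu$, and the $(1-\beta\lambda_i)^{-1}$.
\end{proposition}

\begin{proof}
The proof has six steps. Any bounded range of $N$ can be absorbed in the constants, so we assume that $N$ is large.

\smallskip

\emph{Step 1.} We invert the linear part of the equations. Let $\mathcal F_m$ be the space of real arrays indexed by pairs that are invariant under the permutations fixing $1,\ldots,m$. If $\varphi\in\mathcal F_m$ and $n$ is a large integer, then $\Sigma_m\varphi=\sum_{a<b\le n}\varphi_{ab}$. Since \eqref{e.Sigma} is polynomial in $n$, it follows that $\Sigma_{m'}\varphi$ does not depend on $m'\ge m$, for any real $n$. We call this number $\Sigma\varphi$.

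Consider the kernels $\sI_{ee'}:=\mathbf 1_{\{e=e'\}}$, $\sU_{ee'}:=|e\cap e'|$ and $\sE_{ee'}:=1$. A combination $B=b_0\sI+b_1\sU+b_2\sE$ acts on $\mathcal F_m$ by $(B\varphi)_e:=\Sigma(B_{e\,\cdot}\,\varphi_{\cdot})$. We have
\begin{equation*}
\sU^2=(n-2)\sU+4\sE, \qquad \sU\sE=\sE\sU=2(n-1)\sE, \qquad \sE^2=\tbinom n2\sE .
\end{equation*}
Indeed, these are elementary matrix identities for large integers $n$, and both sides are polynomial in $n$. In the basis $(\sI,\sU,\sE)$ of this commutative algebra, multiplication by $B$ is triangular, with diagonal entries
\begin{gather*}
\chi_0(B)=b_0, \qquad \chi_1(B)=b_0+(n-2)b_1, \\
\chi_2(B)=b_0+2(n-1)b_1+\tbinom n2b_2 .
\end{gather*}
The maps $\chi_j$ are multiplicative, and $\chi_j(A)=\lambda_j$. Hence $\sI-\beta A$ has an inverse in the algebra, with bounded coefficients. We set $\Gamma(\beta):=(\sI-\beta A)^{-1}A$. Note that if $e\subseteq\{1,\ldots,m\}$, then $((\sI-\beta A)^{-1}\varphi)_e$ is a linear combination of the $\varphi_{e'}$ with $e'\subseteq\{1,\ldots,m+2\}$, and the absolute values of the coefficients sum to at most $Cm^2$.

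\smallskip

\emph{Step 2.} We decouple the last coordinate. Let
\begin{equation*}
\eta := N^{-1/2}, \qquad R_e^- := R_e-\sigma_e/N, \qquad X_e := \sqrt N(R_e^--q),
\end{equation*}
so that $\sqrt N(R_e-q)=X_e+\eta\sigma_e$ and $\eta|X_e|\le2$. Let $\cE_s^-$ be the interpolation of Lemma~\ref{l.interp} from the kernel $N\zeta(R^-)+\gamma\sigma$ to the kernel $N\zeta(R)$, with the weight $w^-:=\exp(-\iota N(R^-)_-)$. We set $\nu_s:=\cE_s^-/\cE_0^-(1)$. Then $\nu_0$ is a probability measure, under which $\sigma$ has law $\mu$ and is independent of $X$. By Taylor's formula, the difference of the kernels is the finite sum
\begin{equation}
\label{e.D}
D_e=\sum_{\substack{l\ge1,\ i\ge0\\(l,i)\ne(1,0)}}\frac{\zeta^{(l+i)}(q)}{l!\,i!}\,\eta^{2l-2+i}\sigma_e^lX_e^i .
\end{equation}
In particular,
\begin{equation}
\label{e.Dbounds}
|D_e|\le C(\eta|X_e|+\eta^2)\le C, \qquad |D_e-\beta\eta X_e\sigma_e|\le C\eta^2(1+X_e^2).
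\end{equation}
We also have $|\log(w/w^-)|\le1$. By \eqref{e.gronwall}, for every $g\ge0$ depending on $x^1,\ldots,x^9$,
\begin{equation}
\label{e.compare}
C^{-1}\nu(g)\le\nu_s(g)\le C\nu(g) \qquad (0\le s\le1).
\end{equation}

Let $\ep>0$ be small, with $\ep<q_0/2$ if $\iota=1$; it will be fixed in the next step. We shrink the neighborhood so that $|q-q_0|\le\ep$ and \eqref{e.apriori} holds. Until $\ep$ is fixed, the constants that depend on it carry a subscript. The weights $w$ and $w^-$ agree when the overlap with $\bar x$ is within $\ep$ of $q_0$. Let $b$ be the probability under $\la\cdot\ra_w$ that $|R_{12}-q_0|>\ep$. Replacing $w$ by $w^-$ multiplies $\td Z^\theta$ by $1+O(b)$, and moves the Gibbs measure by $O(b)$ in total variation. Hence, for every bounded function $g$ of $x^1,\ldots,x^m$,
\begin{equation}
\label{e.swap}
|\nu_1(g)-\nu_1(1)\nu(g)|\le C_\ep m\|g\|_\infty\e^{-c_\ep N}.
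\end{equation}
For a polynomial $g$ in the variables $X$ and a pair $e'$, we define
\begin{equation*}
\Psi_{e',g} := \big(X_{e'}+\eta\sigma_{e'}-\eta^{-1}(\sigma_{e'}-q)\big)\,g(X+\eta\sigma).
\end{equation*}
This is the product of $\sqrt N(R_{e'}-\sigma_{e'})$ and of a function of the overlaps. The symmetry between the $N$ coordinates gives $\nu(\Psi_{e',g})=0$. If $g$ is a monomial of degree $d-1$, and if $g$ and $e'$ only involve $x^1,\ldots,x^m$, then \eqref{e.swap} yields
\begin{equation}
\label{e.SD}
|\nu_1(\Psi_{e',g})|\le C_\ep m\,(C\sqrt N)^d\,\e^{-c_\ep N}.
\end{equation}

\emph{Step 3.} We bound the moments $\mathfrak m_k:=\max_e\nu_0(X_e^{2k})$. The maximum is attained at $e=12$ or $e=23$. Fix this pair, and let $g:=X_e^{2k-1}$ and $\varphi_{e'}:=\nu_0(X_{e'}g)$, so that $\varphi\in\mathcal F_3$ and $\varphi_e=\mathfrak m_k$. Write $|X|$ for the maximum of $|X_{e'}|$ over $e'\subseteq\{1,\ldots,9\}$. For $e'\subseteq\{1,\ldots,5\}$, the bound $\eta|X|\le2$ gives
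\begin{equation*}
\big|\Psi_{e',g}-X_{e'}g+\eta^{-1}(\sigma_{e'}-q)g\big|\le Ck(|X|+\eta)^{2k-2}.
\end{equation*}
We apply Taylor's formula at $s=0$ to $\nu_s(X_{e'}g)$, with a remainder of order one, and to $\nu_s((\sigma_{e'}-q)g)$, with a remainder of order two. The second function vanishes at $s=0$. By Lemma~\ref{l.interp}, \eqref{e.A}, \eqref{e.Dbounds} and \eqref{e.compare}, the two differences
\begin{equation*}
\nu_1(X_{e'}g)-\varphi_{e'} \qquad\text{and}\qquad \eta^{-1}\nu_1\big((\sigma_{e'}-q)g\big)-\beta(A\varphi)_{e'}
\end{equation*}
are at most $C\nu_0(\eta|X|^{2k+1}+|X|^{2k-2})$ in absolute value. Together with \eqref{e.SD}, this bounds $(\sI-\beta A)\varphi$. Using Step~1 and the inequality $N^k\e^{-cN}\le(k/c)^k$, we obtain
\begin{equation*}
\mathfrak m_k\le C\eta\,\nu_0(|X|^{2k+1})+Ck\,\nu_0\big((|X|+\eta)^{2k-2}\big)+(C_\ep k)^k .
\end{equation*}
Here $C$ depends neither on $k$ nor on $\ep$. By \eqref{e.apriori} and \eqref{e.compare}, we have $\eta|X|\le3\ep$ outside of an event of $\nu_0$-probability at most $C_\ep\e^{-c_\ep N}$. The first term is thus at most $C'\ep\,\mathfrak m_k+(C_\ep k)^k$, and we fix $\ep$ so that $C'\ep\le1/2$. If $k\le N$, then distinguishing whether or not $|X|\ge2k\eta$, we see that
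\begin{equation*}
(|X|+\eta)^{2k-2}\le3|X|^{2k-2}+(9k)^{k-1}.
\end{equation*}
Hence $\mathfrak m_k\le Ck\,\mathfrak m_{k-1}+(Ck)^k$, and by induction $\mathfrak m_k\le(Ck)^k$ for a larger $C$. For $k>N$, this bound follows from $|X_e|\le2\sqrt N$. By \eqref{e.compare} and H\"older's inequality, we get \eqref{e.moments}, and also
\begin{equation}
\label{e.monomial}
\nu_s(|M|)\le(C(d+1))^{(d+1)/2}
\end{equation}
for every monomial $M$ of degree $d$ in the variables $X$.

\smallskip

\emph{Step 4.} We expand $\nu_1$ in terms of $\nu_0$. The norm $\|\cdot\|$ of a polynomial is the sum of the absolute values of its coefficients. We say that a polynomial has \emph{type} $d$ if the degree in $X$ of each of its monomials belongs to $\{d,d-2,d-4,\ldots\}$. Let $S$ be a monomial in $(X,\sigma)$, of total degree at most $d$ and of type $d'$. We claim that there exist polynomials $S_j$ in $X$, of type $d'+j$, such that $\|S_j\|\le(C(d+j))^{Cj}$ and, for every $J\ge1$,
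\begin{equation}
\label{e.onesite}
\Big|\nu_1(S)-\sum_{j<J}\eta^j\nu_0(S_j)\Big|\le(C(d+J))^{C(d+J)}\eta^J .
\end{equation}
Here and below, $0^0=1$. After a relabeling that fixes $x^1$, the monomial $S$ only involves the first $m:=2d+1$ replicas. By Lemma~\ref{l.interp},
\begin{equation*}
\partial_s^l\nu_s(S)=\nu_s(S\,\Pi_l), \qquad \text{where } \Pi_l := \prod_{i=0}^{l-1}\Sigma_{m+2i}D .
\end{equation*}
As a polynomial in $(\eta,X,\sigma)$, the product $\Pi_l$ has norm at most $(C(d+l))^{2l}$. By \eqref{e.D}, it only contains powers $\eta^j$ with $l\le j\le2pl$. The coefficient of $\eta^j$ has type $j$, and degree at most $j$ in $\sigma$. We let $S_j$ be the coefficient of $\eta^j$ in $\sum_{l\le j}S\,\Pi_l/l!$, integrated in $\sigma$ against $\mu$. Since $|\sigma_e|\le1$, this integration does not increase the norm. To obtain \eqref{e.onesite}, we write Taylor's formula with a remainder of order $J$, and bound all the terms that carry a power $\eta^j$ with $j\ge J$ by \eqref{e.monomial}.

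\smallskip

\emph{Step 5.} We derive a recursion for the moments under $\nu_0$, and solve it. Let $M$ be a monomial in $X$ of degree $d\ge1$. Following any fixed rule, we relabel it as in Step~4, and write it as $M=X_eg$. Let $\varphi_{e'}:=\nu_0(X_{e'}g)$ and $\varphi'_{e'}:=\nu_0(\partial g/\partial X_{e'})$; both arrays belong to $\mathcal F_m$.

For $e'\subseteq\{1,\ldots,m+2\}$, the coefficient of $\eta^j$ in $\Psi_{e',g}$ has type $d+j$, total degree at most $d$, and norm at most $4d^{j+1}$, for $-1\le j\le d$. We apply Step~4 to each of its monomials. In the resulting expansion of $\nu_1(\Psi_{e',g})$, the term of order $\eta^{-1}$ vanishes, since $\mu(\sigma_{e'})=q$. By \eqref{e.A}, the term of order $\eta^0$ is
\begin{equation*}
\varphi_{e'}-\beta(A\varphi)_{e'}-(A\varphi')_{e'} .
\end{equation*}
The right side of \eqref{e.SD} is at most $(C(d+J))^{C(d+J)}\eta^J$. Applying $(\sI-\beta A)^{-1}$ and evaluating at $e$, we find that for every $J\ge1$,
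\begin{equation}
\label{e.recursion}
\Big|\nu_0(M)-\sum_{j<J}\eta^j\nu_0(T_jM)\Big|\le(C(d+J))^{C(d+J)}\eta^J .
\end{equation}
Here $T_0M=\sum_{e'}\Gamma(\beta)_{ee'}\,\partial g/\partial X_{e'}$ has type $d-2$. For $j\ge1$, the polynomial $T_jM$ has type $d+j$. None of these polynomials depends on $N$ or $J$, and
\begin{equation}
\label{e.Tnorm}
\|T_jM\|\le(C(d+j))^{C(j+1)} \qquad (j\ge0).
\end{equation}

We define linear forms $c_j$ on polynomials by
\begin{equation}
\label{e.cj}
c_j(1) := \mathbf 1_{\{j=0\}}, \qquad c_j(M) := \sum_{i=0}^jc_{j-i}(T_iM).
\end{equation}
To see that this recursion terminates, give the weight $\omega:=d+2j$ to the couple $(M,j)$. If $M'$ is a monomial of $T_iM$, then $(M',j-i)$ has weight at most $\omega-2$ when $i=0$, and at most $\omega-i$ when $i\ge1$. In both cases, the weight drops by at least $(i+1)/2$. Induction on the weight shows that $c_j(M)=0$ unless $j$ and $d$ have the same parity. It also shows that, for a large constant $L$,
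\begin{equation}
\label{e.gevrey}
|c_j(M)|\le(L\omega)^{L\omega}, \qquad \Big|\nu_0(M)-\sum_{i<j}\eta^ic_i(M)\Big|\le(L\omega)^{L\omega}\eta^j .
\end{equation}
Indeed, both bounds are clear for $M=1$, and the second one follows from \eqref{e.monomial} for $j=0$. Otherwise, we use \eqref{e.recursion} with $J=j$, and expand each $\nu_0(T_iM)$ with a remainder of order $j-i$. The induction step for both bounds then reduces to
\begin{equation*}
(C\omega)^{C\omega}+\sum_{i\ge0}(C\omega)^{C(i+1)}(L\omega)^{L(\omega-\frac{i+1}2)}\le(L\omega)^{L\omega},
\end{equation*}
which holds for all $\omega\ge1$ if $L$ is large.

\smallskip

\emph{Step 6.} We conclude. We have
\begin{equation*}
\Xi_e=\sum_{i=2}^p\binom piq^{p-i}\eta^{i-2}(X_e+\eta\sigma_e)^i .
\end{equation*}
In each monomial of this expression, the degrees in $\eta$ and in $X$ have the same parity. By \eqref{e.onesite} and \eqref{e.gevrey}, both $\nu_1(\Xi_e)$ and $\nu_1(1)$ thus have expansions in powers of $\eta^2=1/N$. Their coefficients, say $b_j$ and $b_j'$, are bounded by $(C(j+1))^{C(j+1)}$, and the remainders of order $K$ are bounded by $(CK)^{CK}N^{-K}$. Moreover, $b_0'=1$ and $\nu_1(1)\ge C^{-1}$. We define $a_{e,j}:=b_j-\sum_{i=1}^jb_i'a_{e,j-i}$. By induction, these numbers satisfy bounds of the same form, and therefore
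\begin{equation*}
\Big|\nu_1(\Xi_e)-\nu_1(1)\sum_{j<K}a_{e,j}N^{-j}\Big|\le(CK)^{CK}N^{-K}.
\end{equation*}
With \eqref{e.swap}, this proves \eqref{e.Xi}. For later use, we record that
\begin{equation}
\label{e.a0}
a_{e,0}=\tbinom p2q^{p-2}c_0(X_e^2)=\tbinom p2q^{p-2}\,\Gamma(\beta)_{ee},
\end{equation}
which does not depend on $e$.
\end{proof}

\section{Expansion of the free energy and of its law}
\label{s.proofs}

\begin{proof}[Proof of Theorem~\ref{t.main}]
We proceed in three steps.

\smallskip

\emph{Step 1.} We integrate along a characteristic. Let $(t,h,\theta)$ be close to $(t_0,h_0,0)$, with $h=0$ if $\iota=1$, and let $q$ solve \eqref{e.fixed}. For $s\in[0,t]$, set $h_s:=\gamma-psq^{p-1}$. The parameters $(s,h_s,\theta,q)$ satisfy \eqref{e.fixed}, with the same $\gamma$, and they lie in the neighborhood of Proposition~\ref{p.cavity}. With $\nu$ taken at these parameters, \eqref{e.dlog} reads
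\begin{equation*}
\frac{\d}{\d s}\td\Phi_N(s,h_s,\theta)=-\frac n2(p-1)q^p+\frac1N\,\nu\Big(\Xi_{12}+\frac{\theta-1}2\Xi_{23}\Big).
\end{equation*}
We integrate over $s$ and use \eqref{e.Xi}, as well as \eqref{e.start} and \eqref{e.end} if $\iota=1$. This gives \eqref{e.main} and \eqref{e.f0}, where for $k\ge1$,
\begin{equation}
\label{e.fk}
f_k := \mathbf 1_{\{k=1\}}\,\iota\log2+\int_0^t\Big(a_{12,k-1}+\frac{\theta-1}2a_{23,k-1}\Big)(s,h_s,\theta,q)\,\d s .
\end{equation}
These functions are smooth, because $q$, $\psi_\theta$ and the moments of $\mu$ are; see Appendix~\ref{s.limit}.

\smallskip

\emph{Step 2.} We compute $f_1$. Let $(d_0,d_1,d_2):=(n(n-3)/2,\,n-1,\,1)$. For $B=\sI,\sU,\sE$, one checks that $\binom n2B_{ee}=\sum_jd_j\chi_j(B)$, so this identity holds throughout the algebra. By \eqref{e.a0},
\begin{equation*}
f_1-\iota\log2=\frac n4\int_0^\beta\Gamma(b)_{ee}\,\d b=-\frac1{2\theta}\sum_{j=0}^2d_j\log(1-\beta\lambda_j).
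\end{equation*}
The middle expression is continuous in $(n,\beta,\alpha_0,\alpha_1,\alpha_2)$. We may thus let $n$ tend to $1$ with the other variables fixed, and this gives \eqref{e.f1}.

\smallskip

\emph{Step 3.} We differentiate the expansion. By \eqref{e.crude} and Jensen's inequality, the $j$-th moment of $|\log Z_N|$ under the law tilted by $Z_N^\theta$ is at most $C_jN^j$, for $|\theta|\le1$. By Lemma~\ref{l.interp}, the derivatives of order $j$ of $\log\E Z_N^\theta$ in $(t,h,\theta)$ are therefore $O(N^j)$. This function vanishes at $\theta=0$, so the derivatives of order $j$ of $\Phi_N$ are $O(N^j)$ as well. On $V\times[-\theta_0,\theta_0]$, we have the interpolation inequality $\|g\|_{C^j}^2\le C_j\|g\|_{C^0}\|g\|_{C^{2j}}$. It gives
\begin{equation*}
\Big\|\Phi_N-\sum_{k=0}^{K'}N^{-k}f_k\Big\|_{C^j}=O\big(N^{j-\frac{K'+1}2}\big),
\end{equation*}
and it remains to choose $K'=2K+2j+1$.
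\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.law}]
We divide the argument into four steps. By \eqref{e.moments} at $\theta=0$, the variable $\sqrt N(R_{12}-q)$ is bounded in every $L^r$ under $\E\la\cdot\ra$, uniformly over $V$, if $\iota=0$. If $\iota=1$, the same holds for $\sqrt N(|R_{12}|-q)$, by \eqref{e.sym}.

\smallskip

\emph{Step 1.} We identify the variance and prove \eqref{e.sup}. The $j$-th cumulant of $NF_N$ is $jN\partial_\theta^{j-1}\Phi_N(t,h,0)$. By Theorem~\ref{t.main}, all the moments of $S_N$ are therefore bounded, uniformly over $V$, and $\E S_N^2$ converges to $2\partial_\theta f_0(t,h,0)$. Since $\psi_\theta'=\frac n2Q_\theta$, the right side of \eqref{e.f0} is stationary in $q$, and the limit is $\tau^2$. By Gaussian integration by parts, the covariance of $\log Z_N$ and $u(\bar x)\cdot G$ is $N\E\la\zeta(R_{12})\ra$. The Cauchy-Schwarz inequality gives $\zeta(1)\tau^2\ge\zeta(q)^2$, which is positive if $\gamma>0$.

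Let $y':=\sqrt h\,\bar x+z$. Since $\partial_hf=q/2$, we have
\begin{equation*}
\frac{\partial(F_N-f)}{\partial\sqrt h}=\frac1N\big\la y'\cdot x^2-\sqrt h\,|x^2|^2\big\ra+\sqrt h\,\la R_{12}-q\ra .
\end{equation*}
By the Nishimori identity, the variable in the first bracket has the law of $z\cdot\bar x$. If $\iota=0$, this derivative is thus $O(N^{-1/2})$ in $L^4(\P)$. The same computation applies to the derivative in $\sqrt t$, with $R_{12}^p-q^p$ in place of $R_{12}-q$, and for both values of $\iota$. The Sobolev embedding of $W^{1,4}$ into $L^\infty$, on the box $V$ in the variables $(\sqrt t,\sqrt h)$, yields \eqref{e.sup}.

\smallskip

\emph{Step 2.} We now fix a regular point with $\gamma>0$, and expand the characteristic function of $S_N$ at low frequencies. By Appendix~\ref{s.limit}, the function $\psi_\theta(\gamma)$ and the moments of $\mu$ extend holomorphically to a complex neighborhood of $(\gamma,0)$, on which a moment of degree $j$ is bounded by $C^{j+1}$. The solution $q$ of \eqref{e.fixed} is then holomorphic in $\theta$ near $0$. The polynomial $T_jM$ only involves moments of $\mu$ of degree at most $j+2$. Hence \eqref{e.Tnorm}, the first bound in \eqref{e.gevrey}, and the bounds on the $a_{e,j}$ remain valid for complex $\theta$, with larger constants. The functions $f_k(\theta):=f_k(t,h,\theta)$ are thus holomorphic in a common disc, on which $|f_k|\le(Ck)^{Ck}$ for $k\ge1$.

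Let $K_N:=\lceil N^c\rceil$, with $c\in(0,1/4)$ so small that $(CK_N)^C\le\sqrt N$ for large $N$. We compare
\begin{equation*}
\Lambda_N(\lambda) := \E\,\e^{\lambda S_N} \quad\text{and}\quad \Lambda_N^*(\lambda) := \exp\bigg(\lambda\sqrt N\Big(\sum_{k=0}^{K_N}\frac{f_k(\lambda/\sqrt N)}{N^k}-f\Big)\bigg)
\end{equation*}
on the disc $|\lambda|\le2N^{c/3}$. Both functions are holomorphic. They are bounded by $\exp(CN^{2c/3})$; for $\Lambda_N$, this follows from $|\Lambda_N(\lambda)|\le\Lambda_N(\operatorname{Re}\lambda)$ and \eqref{e.main}. On the real diameter, they differ by at most $\exp(-N^c)$ for large $N$, again by \eqref{e.main}. In a half-disc, the harmonic measure of the diameter seen from a point $i\xi$ with $|\xi|\le N^{c/3}$ is bounded below by an absolute constant. Since $\log|\Lambda_N-\Lambda_N^*|$ is subharmonic, there exists $c'>0$ such that, for large $N$,
\begin{equation*}
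|\Lambda_N(i\xi)-\Lambda_N^*(i\xi)|\le\exp(-c'N^c) \qquad (|\xi|\le N^{c/3}).
\end{equation*}
In this range, $|\xi|^3/\sqrt N$ tends to $0$, and we can expand the $f_k$ and the exponential in Taylor series. We obtain polynomials $\widehat\pi_j$ such that, for every $J$,
\begin{equation}
\label{e.low}
\int_{|\xi|\le N^{c/3}}\Big|\Lambda_N(i\xi)-\e^{-\tau^2\xi^2/2}\Big(1+\sum_{j=1}^{J-1}\frac{\widehat\pi_j(i\xi)}{N^{j/2}}\Big)\Big|\,\d\xi=O(N^{-J/2}).
\end{equation}

\emph{Step 3.} We control the high frequencies by integrating by parts in the direction of the signal. Let $\mathsf d:=N^{-1/2}u(\bar x)\cdot\nabla_G$. Its adjoint under $\P$ is $\mathsf d^*g=-\mathsf dg+N^{-1/2}(u(\bar x)\cdot G)\,g$. We have
\begin{equation*}
\Theta := \mathsf dS_N=\la\zeta(R_{12})\ra .
\end{equation*}
For $j\ge1$, the variable $\sqrt N\,\mathsf d^j\Theta$ is the cumulant of order $j+1$ of $\sqrt N(\zeta(R_{12})-\zeta(q))$ under $\la\cdot\ra$. It is therefore bounded in every $L^r(\P)$. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(0,\infty)$, equal to $1$ near $\zeta(q)$. By Proposition~\ref{p.conc}, we have $\chi(\Theta)=1$ w.o.p. The variables defined by $g_0:=\chi(\Theta)$ and $g_{j+1}:=\mathsf d^*(g_j/\Theta)$ vanish unless $\Theta$ is in the support of $\chi$, and each of them is bounded in $L^1(\P)$ uniformly in $N$. Integrating by parts $j$ times, we get
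\begin{equation}
\label{e.high}
\big|\E[\chi(\Theta)\e^{i\xi S_N}]\big|=|\xi|^{-j}\,\big|\E[g_j\e^{i\xi S_N}]\big|\le C_j|\xi|^{-j}.
\end{equation}

\emph{Step 4.} We define $\pi_j$ from $\widehat\pi_j$ by Fourier inversion. The measure $A\mapsto\E[\chi(\Theta)\mathbf 1_{\{S_N\in A\}}]$ is exponentially close to the law of $S_N$ in total variation. We apply \eqref{e.low} with $J+2$ in place of $J$, and \eqref{e.high} with $j$ large. They show that this measure has a density, which is uniformly within $O(N^{-J/2-1})$ of the integrand in \eqref{e.edgeworth} written with $J+2$. We integrate this bound over $A\cap[-N,N]$. The two additional terms of the sum contribute $O(N^{-J/2})$. So does the complement of $[-N,N]$, since all the moments of $S_N$ are bounded.
\end{proof}

\appendix

\section{Gaussian interpolation}
\label{s.interp}

\begin{proof}[Proof of Lemma~\ref{l.interp}]
Let $\E_0$ be an expectation under which $Y$ is a standard Gaussian vector, and let $L_x:=\e^{H_N(x)}$. Given $\bar x=x^1$, the law of $Y$ has density $L_{x^1}$ with respect to this reference law. Hence
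\begin{equation*}
\cE_s(g)=\int g\,\prod_{a=2}^mw(x^1,x^a)\ \E_0\Big[\td Z^{\,n-m}\prod_{a=1}^mL_{x^a}\Big]\prod_{a=1}^m\d P_N(x^a),
\end{equation*}
where $\td Z=\int w(x^1,x)L_x\,\d P_N(x)$. Under $\E_0$, the field $H_N$ is Gaussian, with covariance $(1-s)\mathsf C_0+s\mathsf C_1$ and mean equal to minus one half of its variance. Gaussian integration by parts gives
\begin{equation*}
\partial_s\E_0\,\phi(L)=\frac12\sum_{x,x'}(\mathsf C_1-\mathsf C_0)(x,x')\,\E_0\Big[L_xL_{x'}\frac{\partial^2\phi}{\partial L_x\partial L_{x'}}\Big],
\end{equation*}
where the sums become integrals when the derivatives act on $\td Z$. Since $u$ and $\log w$ are bounded, all the terms are integrable for $\phi=\td Z^{\,n-m}\prod_aL_{x^a}$. The two derivatives can fall on two distinct factors $L_{x^a}$, on one such factor and on the power of $\td Z$, or both on the power of $\td Z$. These cases give the three terms of \eqref{e.Sigma}. The formula extends to the endpoints $s\in\{0,1\}$ by continuity.
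\end{proof}

\section{Regular points of the limit free energy}
\label{s.limit}

We start with the scalar problem. Lemma~\ref{l.interp} with $N=1$ shows that the moments of $\mu$ are smooth in $(\gamma,\theta)$, up to $\gamma=0$, and that $\psi_\theta'=\frac n2Q_\theta$. At $\theta=0$, it also gives
\begin{equation*}
Q_0'=\mu\big(\sigma_{12}(\sigma_{12}-\sigma_{13}-\sigma_{23}+\sigma_{34})\big)=\E\,\mathsf v^2>0 .
\end{equation*}
In particular, $\psi$ is strictly convex. For $\gamma>0$,
\begin{equation*}
\E[\ell_\gamma(y)^\theta g(y)]=\int_\R\ell_\gamma(y)^n\,g(y)\,\frac{\e^{-y^2/(2\gamma)}}{\sqrt{2\pi\gamma}}\,\d y .
\end{equation*}
If $|\operatorname{Im}\gamma|\le1$, then $\operatorname{Re}\ell_\gamma\ge\frac12\ell_{\operatorname{Re}\gamma}$. Thus $\log\ell_\gamma(y)$ is holomorphic in $\gamma$ and is $O(1+|y|)$, and the posterior moments are holomorphic and bounded by $2$. It follows that $\psi_\theta(\gamma)$ and the moments of $\mu$ are holomorphic in a common neighborhood of each point $(\gamma,0)$ with $\gamma>0$. There, a moment of degree $j$ is bounded by $C4^j$, since it involves at most $2j$ replicas.

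\smallskip

Let $q$ be any maximizer in \eqref{e.hopf}, and let $\gamma=\zeta'(q)$. As $\zeta$ is convex on $[0,1]$, the point $q$ also maximizes $r\mapsto\gamma r/2-\psi^*(r)$, whose maximum is $\psi(\gamma)$. The supremum that defines $\psi^*(q)$ is therefore attained at $\gamma$. Using that $q\ge Q_0(0)$ in the case $\gamma=0$, we obtain
\begin{equation}
\label{e.value}
q=Q_0(\gamma), \qquad f(t,h)=\psi(\gamma)-\tfrac12(p-1)tq^p .
\end{equation}
If we substitute $r=Q_0(\gamma')$ in the function maximized in \eqref{e.hopf}, then its derivative in $\gamma'$ is $\frac12Q_0'(\gamma')\,(\zeta'(Q_0(\gamma'))-\gamma')$. Considering $\gamma'$ slightly larger than $\gamma$, we see that $\beta Q_0'(\gamma)\le1$.

\smallskip

Now let $(t_0,h_0)$ be regular. For $(t,h,\theta)$ close to $(t_0,h_0,0)$, the map $r\mapsto Q_\theta(\zeta'(r))$ is a contraction of a small closed neighborhood of $q_0$ in $[0,1]$ into itself. This gives the local solution of \eqref{e.fixed}, which is smooth by implicit differentiation. Next, at the point of $\mathcal C$ with first coordinate $s$, the function maximized in \eqref{e.hopf} is the one at $(t_0,h_0)$ minus $\frac12(t_0-s)(r^p-pq_0^{p-1}r)$. The subtracted term is minimal at $r=q_0$, so $q_0$ remains the unique maximizer. Along $\mathcal C$, the value of $\gamma$ is constant and $\beta$ is proportional to $s$. Every point of $\mathcal C$ is thus regular.

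\begin{proof}[Proof of Proposition~\ref{p.regular}]
Near a regular point, all the maximizers are close to $q_0$. By \eqref{e.value}, they coincide with the local solution of \eqref{e.fixed} at $\theta=0$. The nearby points are therefore regular, and $f$ is smooth there.

Points with $t=0$ are regular, by \eqref{e.value}. Suppose that $t>0$ and that $f$ is $C^{1,1}$ near $(t,h)$. Every maximizer satisfies $q^p=2\partial_tf$, so the maximizer is unique at all nearby points, and $q=2\partial_hf$ is Lipschitz. If we increase $h$ by $\delta$, then by \eqref{e.value} the increment $\Delta q$ of $q$ satisfies
\begin{equation*}
(1-\beta Q_0'(\gamma))\,\Delta q=Q_0'(\gamma)\,\delta+o(\delta).
\end{equation*}
Since $Q_0'>0$, this excludes $\beta Q_0'(\gamma)=1$, and the point is regular.

Finally, fix $h$. The convex function $f(\cdot,h)$ is differentiable outside of a countable set, and the maximizer is unique wherever it is differentiable. Suppose that $t>0$ and $\beta Q_0'(\gamma)=1$. If $\gamma=0$, then $q=0$, and at most one value of $t$ is possible. If $\gamma>0$, then $t$ is a critical value of the function $\gamma'\mapsto(\gamma'-h)/(pQ_0(\gamma')^{p-1})$. This function is analytic on $(0,\infty)$, so it has at most countably many critical values.
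\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AT}
J.~R.~L. de~Almeida and D.~J. Thouless.
\newblock Stability of the Sherrington-Kirkpatrick solution of a spin glass model.
\newblock {\em J. Phys. A}, 11:983--990, 1978.

\bibitem{BL}
J.~Baik and J.~O. Lee.
\newblock Fluctuations of the free energy of the spherical Sherrington-Kirkpatrick model with ferromagnetic interaction.
\newblock arXiv:1607.01089.

\bibitem{Bar}
J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur, and L.~Zdeborov\'a.
\newblock Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula.
\newblock In {\em Advances in Neural Information Processing Systems 29}, pages 424--432, 2016.

\bibitem{BKR}
J.~Barbier, J.~Ko, and A.~A. Rahman.
\newblock A multiscale cavity method for sublinear-rank symmetric matrix factorization.
\newblock arXiv:2403.07189.

\bibitem{BM}
J.~Barbier and N.~Macris.
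\newblock The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference.
\newblock {\em Probab. Theory Related Fields}, 174:1133--1185, 2019.

\bibitem{BMRT}
X.~Bardina, D.~M\'arquez-Carreras, C.~Rovira, and S.~Tindel.
\newblock Higher order expansions for the overlap of the SK model.
\newblock In {\em Seminar on Stochastic Analysis, Random Fields and Applications IV}. Birkh\"auser, 2004.

\bibitem{CI}
H.-B. Chen and V.~Issa.
\newblock Differentiability and overlap concentration in optimal Bayesian inference.
\newblock Preprint, 2025.

\bibitem{CMX}
H.-B. Chen, J.-C. Mourrat, and J.~Xia.
\newblock Statistical inference of finite-rank tensors.
\newblock {\em Ann. H. Lebesgue}, 5, 2022. arXiv:2104.05360.

\bibitem{CX}
H.-B. Chen and J.~Xia.
\newblock Hamilton-Jacobi equations for inference of matrix tensor products.
\newblock arXiv:2009.01678.

\bibitem{CHL}
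H.~Choo, Y.~Han, and J.~O. Lee.
\newblock Universality of the fluctuations of the free energy in generalized Sherrington-Kirkpatrick models and the log likelihood ratio in spiked Wigner models.
\newblock arXiv:2605.07050.

\bibitem{EKJ}
A.~El~Alaoui, F.~Krzakala, and M.~I. Jordan.
\newblock Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model.
\newblock arXiv:1710.02903.

\bibitem{GT}
F.~Guerra and F.~L. Toninelli.
\newblock Central limit theorem for fluctuations in the high temperature region of the Sherrington-Kirkpatrick spin glass model.
\newblock {\em J. Math. Phys.}, 43:6224--6237, 2002.

\bibitem{Kah}
J.-P. Kahane.
\newblock Sur le chaos multiplicatif.
\newblock {\em Ann. Sci. Math. Qu\'ebec}, 9:105--150, 1985.

\bibitem{LM}
M.~Lelarge and L.~Miolane.
\newblock Fundamental limits of symmetric low-rank matrix estimation.
\newblock {\em Probab. Theory Related Fields}, 173:859--929, 2019.

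\bibitem{Les}
T.~Lesieur, L.~Miolane, M.~Lelarge, F.~Krzakala, and L.~Zdeborov\'a.
\newblock Statistical and computational phase transitions in spiked tensor estimation.
\newblock In {\em IEEE International Symposium on Information Theory}, pages 511--515, 2017.

\bibitem{M}
J.-C. Mourrat.
\newblock Hamilton-Jacobi equations for mean-field disordered systems.
\newblock arXiv:1811.01432.

\bibitem{M2}
J.-C. Mourrat.
\newblock Hamilton-Jacobi equations for finite-rank matrix inference.
\newblock arXiv:1904.05294.

\bibitem{Ree}
G.~Reeves.
\newblock Information-theoretic limits for the matrix tensor product.
\newblock arXiv:2005.11273.

\bibitem{Tal}
M.~Talagrand.
\newblock {\em Mean field models for spin glasses. Volume I}.
\newblock Springer, 2011.

\bibitem{VW}
K.~Venkat and T.~Weissman.
\newblock Pointwise relations between information and estimation in Gaussian noise.
\newblock {\em IEEE Trans. Inform. Theory}, 58:6264--6281, 2012.

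\end{thebibliography}

\end{document}
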